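\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\setlist[enumerate,1]{label={\rm(\roman*)}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\al}{\alpha}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\newcommand{\vP}{v(\mathrm P)}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\aff}{aff}

\begin{document}

\title{Finite perturbations and strong duality\\ in infinite convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
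\maketitle

\begin{abstract}
We study the Lagrangian duals with infinite sums of Hantoute, Kruger and L\'opez without the Slater condition. Consider a problem with finite optimal value, arbitrarily many constraints, and lower semicontinuous convex data on a reflexive Banach space. We show that the value and the solvability of the dual built from the positive parts of the constraints are determined by perturbations of finitely many constraints. Strong duality holds if and only if these perturbations admit a common vector of shadow prices. For countably many constraints, the same condition is necessary and sufficient for the dual with a limit function to give strong duality after a rescaling of the constraints. The criterion fails in every nonreflexive space, already for linear problems. In $\R^n$ it needs no semicontinuity. There it yields strong duality for every convex problem with finite value, with no constraint qualification, once at most $n$ suitably chosen constraints are kept explicit. For lower semicontinuous convex data on any Banach space, we also characterize a fuzzy multiplier rule whose multipliers do not depend on the tolerance.
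\end{abstract}

\section{Introduction}

Let $X$ be a real Banach space, $T$ a nonempty index set with $0\notin T$, and $f_t:X\to\R_\infty:=\R\cup\{+\infty\}$ $(t\in T\cup\{0\})$ proper convex functions. Our subject is the problem
\begin{equation}\tag{P}\label{P}
\inf_{f_t(x)\le0\;(t\in T)}f_0(x).
\end{equation}
Its optimal value $\vP$ is \emph{assumed finite throughout}. We say that \emph{strong duality} holds for a dual problem if that problem has a solution and its value is $\vP$.

The Haar dual, whose multipliers have finite support, can have a gap even for a linear problem in the plane with a Slater point \cite{Kar83,GobLop98}. Hantoute, Kruger and L\'opez \cite{HKL} therefore introduced duals with infinite sums. The first one is
\begin{equation}\tag{D$^+$}\label{D+}
\sup_{\la\in\R^T_+}\ \inf_{x\in X}\big(f_0(x)+p_\la(x)\big),
\qquad p_\la:=\sum_{t\in T}\la_tf_t^+ .
\end{equation}
For $T=\N$, they use the limit function $f_\infty:=\limsup_kf_k$ and consider
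\begin{gather}
\tag{D}\label{D}
\sup_{\la\in\ell^1_+,\;\la_\infty\ge0}\ \inf_{x\in X}\Big(f_0(x)+\limsup_{n\to\infty}\sum_{k\le n}\la_kf_k(x)+\la_\infty f_\infty(x)\Big),\\
\tag{D$_m$}\label{Dm}
\sup_{\la\in\ell^\infty_+}\ \inf_{x\in X}\Big(f_0(x)+\sum_{k\le m}\la_kf_k(x)+\sum_{k>m}\la_kf_k^+(x)\Big).
\end{gather}
They prove strong duality for \eqref{D} and \eqref{Dm} when $\sup_{k\in\N}f_k(x_0)<0$ for some $x_0\in\dom f_0$. Under further semicontinuity assumptions, they derive fuzzy multiplier rules with fixed multipliers.

The Slater condition excludes equations, whether explicit or implied by the inequalities. Without it, gaps of two different kinds occur.

\begin{example}\label{E1}
\begin{enumerate}
\item For $x=(\xi_k)\in\ell^2$, let $f_0(x):=\sum_k\xi_k/k$ and $f_k(x):=2^{-k}|\xi_k|$. Then $\vP=0$. Testing on the coordinate axes shows that \eqref{D} and \eqref{Dm} have value $-\infty$. Both gaps disappear when $f_k$ is replaced by $4^kf_k$.
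\item In $\R^3$, minimize $\xi_2$ subject to $\xi_3\le0$ and $-\xi_1/k-\xi_2-k\xi_3\le0$ $(k\ge2)$. Again $\vP=0$. The points $(s^2,-2s,1)$ violate only the first constraint, always by the same amount. Hence all three duals have value $-\infty$, however the constraints are rescaled.
\end{enumerate}
\end{example}

In the second example, the gap is already visible when finitely many constraints are perturbed. We show that in reflexive spaces there is no other obstruction. For finitely supported $u\in\R^{(T)}$ and for $\mu\in\R^T_+$, put
\[
v(u):=\inf\{f_0(x)\mid f_t(x)\le u_t\ (t\in T)\},\qquad
\varphi(\mu):=\inf_{u\in\R^{(T)}}\big(v(u)+\langle\mu,u\rangle\big).
\]
Call $\mu$ a \emph{shadow price} if $\varphi(\mu)=\vP$. Equivalently, for every finite $S\subset T$, the vector $(\mu_t)_{t\in S}$ is an ordinary Lagrange multiplier for the constraints in $S$ when all other constraints are kept explicit. This notion involves no infinite sum, and it ignores every point that violates infinitely many constraints.

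Our results are as follows.
\begin{enumerate}
\item Let $X$ be reflexive and the data lower semicontinuous. Then the value of \eqref{D+} is $\sup\varphi$, and strong duality holds if and only if a shadow price exists (Theorem~\ref{Tmain}). For $T=\N$, this is also equivalent to strong duality for \eqref{D}, or for \eqref{Dm}, after some rescaling (Corollary~\ref{Cresc}).
\item Every nonreflexive space carries a linear problem with a shadow price and an infinite gap (Theorem~\ref{Tconv}). So the criterion characterizes reflexivity.
\item In $\R^n$, with no assumption other than convexity and finiteness of $\vP$, strong duality for \eqref{D+} holds once at most $n$ constraints are kept explicit (Theorem~\ref{Tn}). For linear constraints, one set of at most $2n$ constraints serves all real-valued convex objectives (Theorem~\ref{Tlin}). Both bounds are sharp.
\item For lower semicontinuous data on any Banach space, the fuzzy multiplier rule with positive parts and fixed multipliers is equivalent to an asymptotic form of the shadow price condition (Theorem~\ref{Trule}).
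\end{enumerate}

Conjugate duality \cite{Roc74} describes a dual problem through the value function on the whole perturbation space. In (i) only finitely supported perturbations appear, although the Lagrangian is minimized over all of $X$. The recent duality results in \cite{CHL26} assume the Slater condition and continuity of $\sup_kf_k$. Closedness conditions of Farkas--Minkowski type \cite{GobLop98} concern the Haar dual. Limiting Lagrangians \cite{Jer81} and sequential multipliers \cite{JLD03} need no qualification, but their multipliers change with the tolerance. The interpretation of dual solutions as prices in infinite linear programming is studied in \cite{RomSmi98,BMR17}. We go in the opposite direction, from prices to dual solutions.

The classical reductions to $n$ constraints \cite{Lev69,Bor81} use compactness and regularity assumptions. Facial reduction \cite{BorWol81} removes the qualification by passing to a minimal face. In (iii) we keep only boundedly many of the original constraints. The closest precedent for the rescaling is Ozawa's theorem \cite{Oza25} that every total sequence in a Hilbert space satisfies the lower frame inequality after scaling. Theorem~\ref{Terr} extends it to convex inequalities.

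\paragraph{Notation and preliminaries.}
We write $f^+:=\max\{f,0\}$. A sum of nonnegative terms is the supremum of its finite subsums. As in \cite{HKL}, we let $0\cdot(+\infty)=+\infty$ and $(+\infty)+(-\infty)=+\infty$. We also let $0\cdot(-\infty)=0$. The unit vectors of $\R^{(T)}$ are $e_t$, and $\B^*$ is the open unit ball of $X^*$. We put
\[
V(x):=\{t\in T\mid f_t(x)>0\},\qquad F_S:=\{x\mid f_t(x)\le0\ (t\in S)\},\qquad F:=F_T .
\]
A point $x$ is \emph{feasible for $u$} if $f_t(x)\le u_t$ for all $t\in T$. A \emph{rescaling} replaces each $f_t$ $(t\in T)$ by $\rho_tf_t$ with $\rho_t>0$.

Section~\ref{S2} contains the basic lemma on infinite sums. Section~\ref{S3} treats duality in Banach spaces, and Section~\ref{S4} the qualification-free results. Multiplier rules and error bounds are in Section~\ref{S5}.

\section{Infinite sums}\label{S2}

The next lemma shows that suitable weights exclude, all at once, large sets of points that violate infinitely many constraints. The selection argument in case (a) is the standard one behind the Menger--Hurewicz covering properties of $\sigma$-compact spaces \cite{Hur26}.

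\begin{lemma}\label{Lkey}
Let $g_t:Z\to[0,+\infty]$ $(t\in T)$ be functions on a set $Z$. Let $E\subset Z$ be such that infinitely many $g_t$ are positive at each point of $E$. Suppose that either
\begin{enumerate}[label={\rm(\alph*)}]
\item $Z$ is a topological space, the $g_t$ are lower semicontinuous, and $E$ is $\sigma$-compact; or
\item $Z$ is a finite-dimensional vector space, and $E$ and the $g_t$ are convex.
\end{enumerate}
Then there is a $\nu\in(0,+\infty)^T$ such that $\sum_t\nu_tg_t=+\infty$ on $E$.
\end{lemma}

\begin{proof}
(a) Choose compact sets $K_j\subset E$ $(j\in\N)$ such that each point of $E$ lies in infinitely many of them. Suppose that disjoint finite sets $S_1,\dots,S_{j-1}\subset T$ have been chosen. The open sets
\[
\{g_t>1/r\}\qquad(r\in\N,\ t\notin S_1\cup\dots\cup S_{j-1})
\]
cover $K_j$. Hence there are a finite set $S_j$, disjoint from the earlier ones, and an $r_j\in\N$ such that $r_j\sum_{t\in S_j}g_t\ge1$ on $K_j$. Put $\nu_t:=r_j$ for $t\in S_j$, and $\nu_t:=1$ for the remaining indices. At each point of $E$, infinitely many blocks $S_j$ contribute at least $1$ to the sum.

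(b) We use induction on $\dim E$, the case $E=\emptyset$ being trivial. Let $Q$ be a countable dense subset of $E$. By (a), applied with the discrete topology, there are positive weights $\nu'$ with $\sum_t\nu'_tg_t=+\infty$ on $Q$. The set
\[
E':=\Big\{z\in E\;\Big|\;\sum_t\nu'_tg_t(z)<+\infty\Big\}
\]
is convex and misses $Q$. So it has empty interior in $\aff E$, and it is empty or has smaller dimension than $E$. Induction gives weights $\nu''$ for $E'$. Take $\nu:=\nu'+\nu''$.
\end{proof}

\begin{proposition}\label{Pkey}
Let $g_t:Z\to\R_\infty$ $(t\in T\cup\{0\})$ be either lower semicontinuous functions on a $\sigma$-compact space or convex functions on a finite-dimensional space. Let $\al\in\R$ and $\mu\in\R^T_+$. Suppose that
\[
g_0(z)+\sum_{t\in T}\mu_tg_t^+(z)\ge\al
\]
whenever only finitely many $g_t(z)$ are positive. Then there is a $\la\in(0,+\infty)^T$ such that $g_0+\sum_{t\in T}\la_tg_t^+\ge\al$ on all of $Z$.
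\end{proposition}

\begin{proof}
Let $h:=g_0+\sum_{t\in T}(\mu_t+1)g_t^+$ and $E:=\{h<\al\}$. By assumption, infinitely many $g_t$ are positive at each point of $E$. In the first case, $h$ is lower semicontinuous, so $E=\bigcup_j\{h\le\al-1/j\}$ is $\sigma$-compact. In the second case, $E$ is convex. Apply Lemma~\ref{Lkey} to the $g_t^+$, and put $\la_t:=\mu_t+1+\nu_t$. The resulting function equals $+\infty$ on $E$ and is at least $h\ge\al$ elsewhere.
\end{proof}

\section{Duality without the Slater condition}\label{S3}

We use one of the following assumptions.
\begin{enumerate}[label={\rm(A\arabic*)}]
\item\label{A1} $X$ is reflexive, and all $f_t$ $(t\in T\cup\{0\})$ are lower semicontinuous.
\item\label{A2} $X$ is finite-dimensional.
\end{enumerate}
Under \ref{A1}, the space $X$ is weakly $\sigma$-compact and the data are weakly lower semicontinuous. Thus Proposition~\ref{Pkey} applies in both cases. The following lemma needs neither assumption.

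\begin{lemma}\label{Lsand}
Let $\la\in\R^T_+$ and $\al\in\R$ satisfy $v(u)+\langle\la,u\rangle\ge\al$ for all $u\in\R^{(T)}_+$. Then $\varphi(\mu)\ge\al$ for some $\mu$ with $0\le\mu\le\la$.
\end{lemma}

\begin{proof}
The function $q(u):=\langle\la,u^+\rangle$ is finite and sublinear on $\R^{(T)}$. Since $v(u)\ge v(u^+)$, we have $v+q\ge\al$. In particular, the convex function $v$ is proper. The sandwich form of the Hahn--Banach theorem \cite[Section~1]{Sim08} gives a linear functional $l\le q$ with $\inf(v+l)=\inf(v+q)$. Put $\mu_t:=l(e_t)$. The inequalities $l(\pm e_t)\le q(\pm e_t)$ say that $0\le\mu_t\le\la_t$.
\end{proof}

\begin{theorem}\label{Tmain}
Assume \ref{A1} or \ref{A2}, with $T$ arbitrary. For every $\al\in\R$, the following are equivalent:
\begin{enumerate}
\item $\inf_X(f_0+p_\la)\ge\al$ for some $\la\in\R^T_+$;
\item $\varphi(\mu)\ge\al$ for some $\mu\in\R^T_+$.
\end{enumerate}
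Consequently, the value of \eqref{D+} is $\sup\varphi$, and strong duality holds for \eqref{D+} if and only if \eqref{P} has a shadow price.
\end{theorem}

\begin{proof}
Assume (i). If $x$ is feasible for $u\in\R^{(T)}_+$, then $p_\la(x)\le\langle\la,u\rangle$. Hence $v(u)+\langle\la,u\rangle\ge\al$, and Lemma~\ref{Lsand} gives (ii).

Assume (ii). Let $V(x)$ be finite and $p_\mu(x)<+\infty$. Then $u:=(f_t^+(x))_{t\in T}$ belongs to $\R^{(T)}$, and $x$ is feasible for $u$. Therefore
\[
f_0(x)+p_\mu(x)\ge v(u)+\langle\mu,u\rangle\ge\al .
\]
Proposition~\ref{Pkey} gives (i). The last assertion follows because both dual objectives are at most $\vP$.
\end{proof}

\begin{example}
Let $X=L^2(0,1)$ and $f_k(x):=|\int_0^1x(s)s^k\,ds-b_k|$ $(k\in\N)$. Let $f_0$ be any lower semicontinuous convex objective for which $\vP$ is finite. Every tail of the sequence of monomials is total, so a point satisfying all but finitely many constraints is feasible. Thus $0$ is a shadow price, and strong duality holds for \eqref{D+}. This is so even if $f_0$ has no subgradient at the feasible point.
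\end{example}

Next we remove the positive parts. The classical Lagrangian with multiplier $\mu$ has infimum exactly $\varphi(\mu)$, provided that the violations are required to decay fast enough.

\begin{theorem}\label{Tresc}
Assume \ref{A1} or \ref{A2}, and let $T=\N$. Let $\mu\in\R^\N_+$ satisfy $\varphi(\mu)>-\infty$. Then there are numbers $\rho_k\ge2^k(\mu_k+1)$ such that, on the set
\[
X_\rho:=\Big\{x\in\dom f_0\;\Big|\;\sup_{k\in\N}\rho_kf_k(x)<+\infty\Big\},
\]
the series $\sum_k\mu_kf_k$ converges absolutely, and
\begin{equation}\label{resc}
\inf_{x\in X_\rho}\Big(f_0(x)+\sum_{k=1}^\infty\mu_kf_k(x)\Big)=\varphi(\mu).
\end{equation}
\end{theorem}

\begin{proof}
Put $\al:=\varphi(\mu)$, $\sigma_k:=\mu_k+1$ and $Y:=\dom f_0\cap\dom p_\sigma$. On $Y$, the functions
\[
h_m:=f_0+\sum_{k\le m}\mu_kf_k+\sum_{k>m}\sigma_kf_k^+
\]
are finite and convex. They decrease to $h:=f_0+\sum_k\mu_kf_k$. This series converges in $[-\infty,+\infty)$, since its positive terms are summable. Let
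\[
E:=\{x\in Y\mid h(x)<\al\}=\bigcup_m\{x\in Y\mid h_m(x)<\al\}.
\]
The set $E$ is an increasing union of convex sets, hence convex. Under \ref{A1}, the sets
\[
K_j:=\{x\mid\|x\|\le j,\ f_0(x)\le j,\ p_\sigma(x)\le j\}
\]
are weakly compact, and each $h_m$ is weakly lower semicontinuous on them. In that case $E=\bigcup_{j,m}\{x\in K_j\mid h_m(x)\le\al-1/j\}$ is weakly $\sigma$-compact.

Let $x\in Y$ with $V(x)$ finite. For all large $m$, the point $x$ is feasible for $u:=(f_1(x),\dots,f_m(x),0,\dots)$. Hence $h_m(x)\ge v(u)+\langle\mu,u\rangle\ge\al$, and $x\notin E$. By Lemma~\ref{Lkey}, there are positive weights $\nu$ with $p_\nu=+\infty$ on $E$.

Put $\rho_k:=2^k(\sigma_k+\nu_k)$. If $x\in X_\rho$, then $p_{\sigma+\nu}(x)<+\infty$, so $x\in Y\setminus E$. Thus $h(x)\ge\al>-\infty$. This proves absolute convergence and the inequality ``$\ge$'' in \eqref{resc}. Conversely, if $x\in\dom f_0$ is feasible for $u\in\R^{(\N)}$, then $x\in X_\rho$ and $h(x)\le f_0(x)+\langle\mu,u\rangle$. This gives ``$\le$''.
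\end{proof}

\begin{corollary}\label{Cresc}
Assume \ref{A1} or \ref{A2}. Let $T=\N$ and $m\ge0$. The supremum of the values of \eqref{D} over all rescalings is $\sup\varphi$, and the same holds for \eqref{Dm}. Moreover, the following are equivalent:
\begin{enumerate}
\item \eqref{P} has a shadow price;
\item strong duality holds for \eqref{D} after some rescaling;
\item strong duality holds for \eqref{Dm} after some rescaling.
\end{enumerate}
For each shadow price $\mu$, there is a rescaling $\rho$ after which $\la_k=\mu_k/\rho_k$, $\la_\infty=0$ solves \eqref{D}.
\end{corollary}

\begin{proof}
Let $\al\in\R$ be a lower bound of a Lagrangian in \eqref{D} or \eqref{Dm}, formed with the functions $\rho_kf_k$. If $x$ is feasible for $u\in\R^{(\N)}_+$, then $\limsup_k\rho_kf_k(x)\le0$. So the Lagrangian at $x$ is at most $f_0(x)+\sum_k\la_k\rho_ku_k$. By Lemma~\ref{Lsand}, $\varphi(\mu)\ge\al$ for some $\mu$.

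Conversely, let $\varphi(\mu)>-\infty$, and rescale by the $\rho$ of Theorem~\ref{Tresc}. Put $\la_k:=\mu_k/\rho_k\le2^{-k}$ and $\la_\infty:=0$. By the convention $0\cdot(+\infty)=+\infty$, the Lagrangian in \eqref{D} equals $+\infty$ outside $X_\rho$. On $X_\rho$ it equals $f_0+\sum_k\mu_kf_k$. The Lagrangian in \eqref{Dm} with multiplier $(\la_1,\dots,\la_m,1,1,\dots)$ also equals $+\infty$ outside $X_\rho$, and it is at least $f_0+\sum_k\mu_kf_k$ on $X_\rho$. By \eqref{resc}, both are bounded below by $\varphi(\mu)$. All the assertions follow.
\end{proof}

If a zero gap is required also for all finite relaxations of \eqref{P}, it suffices to test one constraint at a time.

\begin{theorem}\label{Tone}
Assume \ref{A1}, with $T$ arbitrary. The following are equivalent:
\begin{enumerate}
\item for every $u\in\R^{(T)}_+$, the dual \eqref{D+} of the problem with constraints $f_t-u_t\le0$ has value $v(u)$;
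\item $\lim_{s\downarrow0}v(u+se_t)=v(u)$ for every $u\in\R^{(T)}_+$ and every $t\in T$.
\end{enumerate}
\end{theorem}

\begin{proof}
At a point $u$ with $v(u)=-\infty$, both conclusions are trivial. Assume (i), and let $\al<v(u)$ be real. A multiplier $\la$ with dual objective at least $\al$ gives $v(u)\ge v(u+se_t)\ge\al-\la_ts$. This proves (ii).

Assume (ii). This condition is inherited by the perturbed problems, so it suffices to treat $u=0$. Fix $\al<\vP$. We construct vectors $w^j\in\R^{(T)}_+$ with $v(w^j)>\al$, starting from $w^1:=0$.

Given $w^j$ with support $I_j$, consider the weakly compact set
\[
K_j:=\{x\mid\|x\|\le j,\ f_0(x)\le\al,\ f_t(x)\le w^j_t\ (t\in I_j)\}.
\]
Since $v(w^j)>\al$, each point of $K_j$ violates a constraint outside $I_j$. By compactness, there are a finite set $S_j\subset T\setminus I_j$ and a $\delta_j>0$ such that each $x\in K_j$ satisfies $f_t(x)>\delta_j$ for some $t\in S_j$. Using (ii) once for each $t\in S_j$, raise these coordinates of $w^j$ to values in $(0,\delta_j]$ while keeping $v>\al$. This defines $w^{j+1}$.

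Let $w$ be the coordinatewise limit of the $w^j$, and let $I$ be its support. Then
\begin{equation}\label{box}
f_t(x)\le w_t\ \ (t\in I)\quad\Longrightarrow\quad f_0(x)>\al .
\end{equation}
Indeed, otherwise $x\in K_j$ for $j\ge\|x\|$, and then $f_t(x)>\delta_j\ge w_t$ for some $t\in S_j$.

Take $z\in F\cap\dom f_0$ and put $\gamma:=f_0(z)-\al>0$. Let $\la_t:=\gamma/w_t$ for $t\in I$, and $\la_t:=1$ otherwise. For $x\in\dom p_\la$, set $s:=p_\la(x)/\gamma$. Then $f_t(x)\le sw_t$ for $t\in I$. By convexity, \eqref{box} applies to the point $(x+sz)/(1+s)$. Hence $f_0(x)+sf_0(z)>(1+s)\al$, that is, $f_0(x)+p_\la(x)>\al$. As $\al<\vP$ was arbitrary, there is no gap.
\end{proof}

Reflexivity cannot be replaced by any weaker property of the space.

\begin{theorem}\label{Tconv}
On every nonreflexive Banach space there is a problem \eqref{P}, with $T$ countable and all data in $X^*$, such that:
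\begin{enumerate}
\item $v(u)=0$ for all $u\in\R^{(T)}_+$, so that $0$ is a shadow price;
\item the value of \eqref{D+} is $-\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
By a theorem of James \cite{Jam64}, there are bounded sequences $(x_j)$ in $X$ and $(a_i)$ in $X^*$ with $a_i(x_j)=1$ for $i\le j$ and $a_i(x_j)=0$ for $i>j$. Let $a_\infty$ be a weak$^*$ cluster point of $(a_i)$. Put
\[
b_j:=a_j-a_{j+1},\qquad c:=a_1-a_\infty .
\]
Then $b_j(x_l)=\delta_{jl}$ and $c(x_l)=1$. If $b_j(x)\ge0$ for all $j$, then $a_i(x)$ decreases to $a_\infty(x)$, and so
\begin{equation}\label{mass}
\sum_jb_j(x)=c(x).
\end{equation}

Partition $\N$ into infinite sets $N_k$ $(k\in\N)$, and let $f_0:=-c$. The first group of constraints consists of
\[
-b_j\le0\quad(j\in\N),\qquad
\sum_{j\in J}b_j-2^{-k}c\le0\quad(k\in\N,\ J\subset N_k\text{ finite}),
\]
each listed countably infinitely many times. The second group consists of
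\[
h_k:=\sum_{j\in N_k}2^{-j}b_j\le0\qquad(k\in\N),
\]
each listed once. The origin is feasible.

Let $V(x)$ be finite. Then $x$ satisfies the whole first group. By \eqref{mass}, $c(x)\ge0$ and $\sum_{j\in N_k}b_j(x)=2^{-k}c(x)$ for every $k$. If $c(x)$ were positive, then every $h_k(x)$ would be positive. Hence $c(x)=0$, which proves (i).

Now take any $\la\in\R^T_+$, and let $\theta_k$ be the multiplier of $h_k$. Choose $j_k\in N_k$ with $\theta_k2^{-j_k}\le1/2$, and put $x:=\sum_k2^{-k}x_{j_k}$. This point satisfies the first group, $c(x)=1$, and $h_k(x)=2^{-k-j_k}$. Thus $f_0(x)+p_\la(x)\le-1/2$. Positive homogeneity gives (ii).
\end{proof}

\section{Duality without constraint qualifications}\label{S4}

In Example~\ref{E1}(ii), a single constraint is responsible for the gap. In finite dimensions, boundedly many constraints always are. The proof combines Theorem~\ref{Tmain} with the partition argument from Radon's proof of Helly's theorem. It uses no compactness.

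\begin{theorem}\label{Tn}
Let $X=\R^n$ and $T$ be arbitrary. Let the $f_t$ be any proper convex functions for which $\vP$ is finite. Then there are a set $B\subset T$ with $|B|\le n$ and a $\la\in\R^T_+$ such that
\begin{equation}\label{hard}
\vP=\inf_{x\in F_B}\Big(f_0(x)+\sum_{t\notin B}\la_tf_t^+(x)\Big).
\end{equation}
If $T=\N$, there is also a rescaling $\rho$ such that
\[
\vP=\inf\Big\{f_0(x)\;\Big|\;x\in F_B,\ \sup_{k\in\N}\rho_kf_k(x)<+\infty\Big\}.
\]
\end{theorem}

\begin{proof}
Call $A\subset T$ \emph{removable} if $v(u)=v(0)$ for all $u\in\R^{(T)}_+$ supported in $A$. The empty set is removable, and a set is removable if all its finite subsets are. By Zorn's lemma, there is a maximal removable set $A$. Put $B:=T\setminus A$.

By maximality, for each $t\in B$ there is a point $x_t$ with $f_0(x_t)<\vP$ that is feasible for some $u^t\in\R^{(T)}_+$ supported in $A\cup\{t\}$. Suppose that $B$ contains $n+1$ distinct indices. Add a point $z\in F$ to the corresponding points $x_t$. By Radon's theorem, these $n+2$ indexed points split into two classes whose convex hulls have a common point $y$.

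One of the classes omits $z$. Hence $f_0(y)<\vP$, and $y$ is feasible for a convex combination $u$ of the vectors $u^t$. For each $s\in B$, one of the classes omits $x_s$. All points of that class satisfy $f_s\le0$, so $f_s(y)\le0$. Thus $y$ remains feasible when the coordinates of $u$ in $B$ are set to zero. This contradicts the removability of $A$. Therefore $|B|\le n$.

Now add the indicator function of $F_B$ to $f_0$. This does not change $\vP$. Since $A$ is removable, $0$ is a shadow price of the new problem. Apply Theorem~\ref{Tmain}, and Theorem~\ref{Tresc} with $\mu=0$.
\end{proof}

For linear and, more generally, analytic constraints, the set $B$ and the weights can be chosen independently of the objective. Recall that $z\in F$ lies in the \emph{intrinsic core} of $F$ if, for each $w\in\aff F-z$, there is a $\tau>0$ with $z\pm\tau w\in F$.

\begin{theorem}\label{Tlin}
Let $X$ be any Banach space. Let the convex functions $f_t$ $(t\in T)$ be finite and real analytic on every line. Suppose that $z$ lies in the intrinsic core of $F$ and that $\aff F$ has finite codimension $d$. (Such $z$ and $d$ always exist if $\dim X<\infty$.) Then there are a set $B\subset T$ with $|B|\le2d$ and a $\la\in(0,+\infty)^T$ with the following properties:
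\begin{enumerate}
\item $\operatorname{dist}(x,F)\le\|x-z\|\,p_\la(x)$ for all $x\in F_B$;
\item for every proper convex $f_0$ that is finite at $z$ and bounded below on $F$, and every $\gamma>f_0(z)-\inf_Ff_0$, we have
\[
\inf_Ff_0=\inf_{F_B}(f_0+\gamma p_\la).
\]
\end{enumerate}
If every $x$ with $V(x)$ finite lies in $\aff F$, one can take $B=\emptyset$.
\end{theorem}

\begin{proof}
Let $N$ be a $d$-dimensional complement of $\aff F-z$. Now call $A\subset T$ removable if there is no $y\in N\setminus\{0\}$ for which $V(z+y)$ is a finite subset of $A$. The empty set is removable because $F\cap(z+N)=\{z\}$. As before, there is a maximal removable set $A$, and we put $B:=T\setminus A$. Under the hypothesis of the last assertion, $T$ is removable and $B=\emptyset$.

\emph{The size of $B$.} For each $t\in B$, choose $y_t\in N\setminus\{0\}$ such that $V(z+y_t)$ is a finite subset of $A\cup\{t\}$. For a finite set $J\subset B$, let
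\[
W:=\Big\{c\in\R^J\;\Big|\;\sum_{t\in J}c_ty_t=0\Big\}.
\]
Take $c\in W$ with $\sum_t|c_t|\le1$, and put $y:=\sum_tc_t^+y_t=\sum_t(-c_t)^+y_t$. The point $z+y$ is a convex combination of $z$ and the points $z+y_t$ with $c_t>0$. It is also a convex combination of $z$ and those with $c_t<0$. Hence $V(z+y)$ is a finite subset of $A$. It follows that $y=0$, that is, $c^+\in W$. So $W$ is a vector sublattice of $\R^J$.

Like any subspace of $\R^J$, $W$ is spanned by its nonzero vectors of minimal support. Suppose that two such vectors $c,c'$ have intersecting supports. Then $\min\{|c|,|c'|\}$ is a nonzero element of $W$. By minimality, the two supports coincide and $c,c'$ are proportional. Thus $W$ has a basis of vectors with disjoint supports. Each support has at least two elements, because $y_t\ne0$. Therefore
\[
|J|-d\le\dim W\le|J|/2,
\]
and $|B|\le2d$.

\emph{The weights.} The $f_t$ are continuous on the finite-dimensional affine space $z+N$. The set $E:=(F_B\cap(z+N))\setminus\{z\}$ is $\sigma$-compact, and $V$ is infinite at each of its points. Lemma~\ref{Lkey} gives positive weights $\nu$ with $p_\nu=+\infty$ on $E$. Put $\la_t:=\nu_t+1/|f_t(z)|$ if $f_t(z)<0$, and $\la_t:=\nu_t$ otherwise.

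Let $x\in F_B$ with $s:=p_\la(x)<+\infty$. Write $x=z+w+y$ with $w\in\aff F-z$ and $y\in N$. Choose $\tau>0$ with $z-\tau w\in F$. By convexity, the point
\[
\frac{\tau x+(z-\tau w)}{1+\tau}=z+\frac{\tau}{1+\tau}\,y
\]
lies in $F_B\cap\dom p_\nu$. Hence $y=0$ and $x\in\aff F$.

If $f_t(z)=0$, the convex function $r\mapsto f_t(z+rw)$ is nonpositive near $0$ and vanishes at $0$. So it vanishes near $0$, and then everywhere by analyticity. Thus $f_t(x)=0$. If $f_t(z)<0$, then $f_t(x)\le s|f_t(z)|$. In both cases $f_t(x)+sf_t(z)\le0$. As in Robinson's argument \cite{Rob75}, it follows that
\[
x':=\frac{x+sz}{1+s}\in F .
\]
The bound $\|x-x'\|\le s\|x-z\|$ proves (i). The inequality $(1+s)\inf_Ff_0\le f_0(x)+sf_0(z)$ proves ``$\le$'' in (ii). The reverse inequality holds because $p_\la=0$ on $F$.
\end{proof}

\begin{remark}
Both bounds are sharp. For $f_0(x)=\sum_i\xi_i$ with the constraints $\xi_i^2\le0$ $(i\le n)$, equality \eqref{hard} forces $B$ to contain all $n$ constraints. For Theorem~\ref{Tlin}, take the $2d$ constraints $\pm\xi_i\le0$ in $\R^d$. The objective equal to $-\sqrt{\pm\xi_i}$ where $\pm\xi_i\ge0$, and to $+\infty$ elsewhere, forces the corresponding constraint into $B$.
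\end{remark}

For linear semi-infinite problems, the criterion of Theorem~\ref{Tmain} now reduces to a single classical dual with finitely many variables.

\begin{corollary}\label{Cfin}
Let $X=\R^n$, and let the constraints be finite, convex and analytic on every line. There is a finite set $S\subset T$ with the following property. For every real-valued convex $f_0$ with $\vP$ finite, the dual \eqref{D+} and the problem
\begin{equation}\label{DS}
\sup_{\mu\in\R^S_+}\ \inf_{x\in F_{T\setminus S}}\Big(f_0(x)+\sum_{t\in S}\mu_tf_t(x)\Big)
\end{equation}
have the same value, and one is solvable if and only if the other is.
\end{corollary}

\begin{proof}
Choose a finite set $S$ that maximizes $\dim F_{T\setminus S}$. Then every $x$ with $V(x)$ finite lies in $\aff F_{T\setminus S}$.

Suppose that the inner infimum in \eqref{DS} is at least $\al\in\R$ for some $\mu$. Apply Theorem~\ref{Tlin}, with $B=\emptyset$, to the constraints in $T\setminus S$ and the objective $f_0+\sum_{t\in S}\mu_tf_t$. Since $f_t\le f_t^+$, we obtain a $\la$ with $f_0+p_\la\ge\al$.

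Conversely, such a $\la$ yields a $\mu$ with $\varphi(\mu)\ge\al$, by Theorem~\ref{Tmain}. The restriction of $\mu$ to $S$ has objective at least $\al$ in \eqref{DS}.
\end{proof}

\begin{example}
For general convex constraints, the prices must be common to all finite sets $S$. In $\R^2$, let $f_0(x):=-\xi_1$, $f_1(x):=\xi_2$ and $f_k(x):=((\xi_1-k\xi_2)^+)^2$ for $k\ge2$. Then $\vP=0$. For $S=\{1,\dots,m\}$, the multiplier $(m+1,0,\dots,0)$ gives strong duality in \eqref{DS}. However, testing a shadow price $\mu$ at the points $((m+1)s,s)$ as $s\downarrow0$ gives $\mu_1\ge m+1$ for every $m$. So no shadow price exists.
\end{example}

\section{Optimality conditions}\label{S5}

The multipliers in the fuzzy rules of \cite[Section~4]{HKL} do not depend on the tolerance. They are obtained from the Slater condition and the uniform lower semicontinuity property of \cite{HKL1}. We give a necessary and sufficient condition for such a rule, in the form in which all constraints enter through their positive parts.

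For $u\in\R^{(T)}$, define the \emph{asymptotic value}
\[
\bar v(u):=\inf\Big\{\liminf_if_0(x_i)\;\Big|\;(x_i)\text{ a bounded net},\ \limsup_if_t(x_i)\le u_t\ (t\in T)\Big\}.
\]
It plays a role similar to that of the biconjugate relaxation in \cite{CHL26}. Under \ref{A1}, passing to weakly convergent subnets shows that $\bar v=v$.

\begin{theorem}\label{Trule}
Let $X$ be any Banach space and $T$ be arbitrary. Let all $f_t$ $(t\in T\cup\{0\})$ be lower semicontinuous, and let $\bx\in F\cap\dom f_0$. The following are equivalent.
\begin{enumerate}
\item There is a $\mu\in\R^T_+$ such that $\bar v(u)+\langle\mu,u\rangle\ge f_0(\bx)$ for all $u\in\R^{(T)}_+$.
\item There is a $\la\in(0,+\infty)^T$ with the following property. For every $\eps>0$ and every finite $S_0\subset T$, there are a finite set $S$ with $S_0\subset S\subset T$ and a point $x$ with $\|x-\bx\|<\eps$ such that $L_S:=f_0+\sum_{t\in S}\la_tf_t^+$ satisfies
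\[
L_S(x)\le f_0(\bx),\qquad 0\in\partial L_S(x)+\eps\B^* .
\]
\end{enumerate}
If $X$ is reflexive, these conditions hold if and only if $\bx$ solves \eqref{P} and \eqref{P} has a shadow price.
\end{theorem}

\begin{proof}
For $R>0$, let $Z_R$ be the closure of
\[
\{(f_t(y))_{t\in T\cup\{0\}}\mid\|y-\bx\|\le R\}
\]
in the compact space $[-\infty,+\infty]^{T\cup\{0\}}$. Each $f_t$ has a continuous affine minorant, so no point of $Z_R$ has a coordinate equal to $-\infty$. The space $Z:=\bigcup_{R\in\N}Z_R$ is $\sigma$-compact. Passing to subnets gives
\begin{equation}\label{vbar}
\bar v(u)=\inf\{z_0\mid z\in Z,\ z_t\le u_t\ (t\in T)\}.
\end{equation}

Assume (i). By \eqref{vbar}, Proposition~\ref{Pkey} applies to the coordinate functions on $Z$, with $\al:=f_0(\bx)$. We obtain positive weights $\la$ such that $z_0+\sum_{t\in T}\la_tz_t^+\ge\al$ on $Z$. Let $0<\eps<1$. The open sets
\[
\Big\{z\in Z\;\Big|\;z_0+\sum_{t\in S}\la_tz_t^+>\al-\eps^2/4\Big\}\qquad(S\supset S_0\text{ finite})
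\]
increase with $S$ and cover the compact set $Z_1$. Hence one of them contains $Z_1$. For this $S$, we have $L_S>\al-\eps^2/4$ on the closed unit ball around $\bx$, while $L_S(\bx)=\al$.

Ekeland's variational principle gives a point $x$ with $\|x-\bx\|\le\eps/2$ and $L_S(x)\le\al$ that minimizes $L_S+\frac\eps2\|\cdot-x\|$ on this ball. By convexity, it is a global minimizer. The sum rule with the continuous norm term gives (ii).

Assume (ii), and let $x$ and $S$ correspond to $\eps$. If $\|y-\bx\|\le R$, then
\[
L_S(y)\ge L_S(x)-\eps\|y-x\|\ge f_0(x)-\eps(R+\eps).
\]
This inequality involves finitely many coordinates, so it passes to the closure $Z_R$. Thus
\[
z_0+\sum_{t\in T}\la_tz_t^+\ge f_0(x)-\eps(R+\eps)\qquad(z\in Z_R).
\]
Let $\eps\downarrow0$ and use the lower semicontinuity of $f_0$. The left-hand side is then at least $f_0(\bx)$ on $Z$. By \eqref{vbar}, condition (i) holds with $\mu:=\la$.

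If $X$ is reflexive, then $\bar v=v$. Taking $u=0$ in (i) shows that $\bx$ is optimal, and Lemma~\ref{Lsand} provides a shadow price. The converse is immediate.
\end{proof}

If the constraint functions are finite and continuous, the inclusion in (ii) reads
\[
0\in\partial f_0(x)+\sum_{t\in S}\la_t\,\partial f_t^+(x)+\eps\B^*,
\]
with all subdifferentials computed at the same point.

Weighted error bounds are also determined by the points that violate finitely many constraints. Such a bound makes $f_0+Kp_\la$ an exact penalty function for every $K$-Lipschitz objective, with one and the same $\la$.

\begin{theorem}\label{Terr}
Let $X$ be separable and reflexive, and let the $f_t$ $(t\in T)$ be lower semicontinuous. Suppose that, for some $\mu\in\R^T_+$, we have $\operatorname{dist}(x,F)\le p_\mu(x)$ whenever $V(x)$ is finite. Then there is a $\la\in\R^T_+$ such that $\operatorname{dist}(x,F)\le p_\la(x)$ for all $x\in X$.
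\end{theorem}

\begin{proof}
Taking subgradients at the points of a countable dense set, write $\operatorname{dist}(\cdot,F)=\sup_il_i$ with countably many continuous affine functions $l_i$. Put $\sigma_t:=\mu_t+1$. The set
\[
E:=\{p_\sigma<\operatorname{dist}(\cdot,F)\}=\bigcup_{i,j}\{x\mid\|x\|\le j,\ p_\sigma(x)-l_i(x)\le-1/j\}
\]
is weakly $\sigma$-compact, and $V$ is infinite at each of its points. Take $\nu$ from Lemma~\ref{Lkey}, and put $\la:=\sigma+\nu$.
\end{proof}

\begin{remark}
The hypothesis always holds for a consistent system of equations $a_t(x)=b_t$ with $a_t\in X^*$, written as $|a_t(x)-b_t|\le0$. Put $Ax:=(a_t(x))_{t\in T}$. Choose a linear map $\Gamma:\R^{(T)}\to X$ such that $A\Gamma u=u$ for $u\in A(X)\cap\R^{(T)}$. If $V(x)$ is finite, then $x-\Gamma(Ax-b)\in F$. So one can take $\mu_t:=\|\Gamma e_t\|$. For a total sequence in a real Hilbert space, we get $\|x\|\le\sum_k\la_k|a_k(x)|$. By the Cauchy--Schwarz inequality, this gives the theorem of Ozawa \cite{Oza25}.
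\end{remark}

\section{Conclusions}

For lower semicontinuous convex problems with finite value on reflexive spaces, the existence of a shadow price is the exact condition for strong duality with \eqref{D+}. When the constraints are countable, it is also the exact condition for \eqref{D} and \eqref{Dm}, up to rescaling. In $\R^n$, the condition can always be met by keeping at most $n$ constraints explicit.

Two limitations remain. Our proofs give no estimate of the growth of the weights, and the resulting Lagrangians may equal $+\infty$ on large sets. In nonreflexive spaces, we have characterized the multiplier rule but not strong duality itself. There the Slater theorem of \cite{HKL} still applies, and Theorem~\ref{Tconv} shows that shadow prices alone do not suffice.

\end{document}
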